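# A Short Proof and the Exact Range of an Oracle Inequality for the Weighted Square-root LASSO

Claude

*Autonomous unpublished manuscript*

**Summary.** This article revisits the oracle inequality of Zhang et al. (2017) for the weighted square-root LASSO in multivariate regression. We give a proof in three displays, with no auxiliary lemma: the basic inequality is squared once, and the result contains both the cone condition and the error bound. The published statement turns out to be false in an explicit range of parameters, which is empty when the slack constant satisfies $c\ge 1.562$. For all other parameter values we prove it with its original hypotheses and constants. At every point of the exceptional range we give a counterexample and the sharp replacement bound.

**Keywords.** Compatibility factor; Counterexample; Multivariate regression; Oracle inequality; Weighted square-root LASSO.

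## 1 Introduction

In high-dimensional regression the noise level is difficult to estimate, so it is useful to have procedures that can be tuned without it. The square-root LASSO (Belloni et al. 2011) and the equivalent scaled LASSO (Sun and Zhang 2012) have this property. Motivated by DNA methylation data, Zhang et al. (2017) introduced a weighted version for correlated multivariate outcomes. Their main result, Theorem 1, bounds its error on the event that the penalty level exceeds $c$ times the score, where $c>1$. It extends Theorem 1 of Belloni et al. (2011) to unequal weights.

Several proofs of such bounds are available. Following Bickel et al. (2009) and Belloni et al. (2011), Zhang et al. first show that the error lies in a cone. They then factor a difference of squared residual norms, bound the fitted residual norm, and substitute. Belloni et al. (2014) use noise and design impact factors. For equal weights, their Theorem 1 and Lemmas 1–2 give the bound considered here with an extra factor $c/(c-1)$. Derumigny (2017), building on the short proof in Giraud (2014), combines a cone lemma with the optimality conditions, under different assumptions. Stucky and van de Geer (2017) use the optimality conditions and two-sided bounds on the fitted residual norm, which require a restriction on the size of the coefficients.

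Our objective is a proof that needs neither a cone lemma nor a separate estimate of the fitted residual norm. The two inputs, the basic inequality and Hölder's inequality for the score, are those of Belloni et al. (2011). The simplification is to square the basic inequality while keeping the penalty difference as one signed quantity. The residual norm then disappears, the cone condition can be read off from a sign, and the bound follows from the monotonicity of a function of one variable. The sign of the penalty difference also plays a role in the design impact factor of Belloni et al. (2014).

The theorem cannot be proved for every parameter value as printed, because for some values it is false. We prove it at exactly those values where it is true. The counterexample also applies to the deterministic assertion of Theorem 1 of Belloni et al. (2011), as stated in arXiv:1009.5689, at their recommended value $c=1.1$. We are not aware of an earlier report of this. The convergence rates deduced from these bounds are unaffected.

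Section 2 fixes the model and notation, and Section 3 states the results. Section 4 gives a numerical counterexample and locates the faulty step of the published proof. Section 5 concludes, and the Appendix contains the proofs.

## 2 Model and Estimation

The model is
$$Y_i=BX_i+\epsilon_i,\qquad i=1,\cdots,n, \tag{2.1}$$
with responses $Y_i\in\mathbb R^p$, fixed covariates $X_i\in\mathbb R^q$, and errors with covariance matrix $\Sigma_p$. Put $N=np$ and $d=pq$. Let $\beta\in\mathbb R^d$ list the rows of $B$, and let $\mathcal S$ be its support, of size $s\ge1$.

Stack the blocks $N^{-1/2}\Sigma_p^{-1/2}(I_p\otimes X_i')$ into an $N\times d$ matrix $A$, and the vectors $N^{-1/2}\Sigma_p^{-1/2}\epsilon_i$ into $u\in\mathbb R^N$. The criterion in equation (6.1) of Zhang et al. (2017) and the associated prediction norm are
$$Q(b)=\|u-A(b-\beta)\|_2^2,\qquad \|e\|_{2,N}=\|Ae\|_2 . \tag{2.2}$$
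Given $\lambda>0$ and positive weights $w_j$, the weighted square-root LASSO is any
$$\hat\beta\in\arg\min_{b\in\mathbb R^d}\{Q^{1/2}(b)+J(b)\},\qquad J(b)=\lambda\sum_{j=1}^dw_j|b_j|. \tag{2.3}$$
Write $\hat e=\hat\beta-\beta$ and $\sigma=\|u\|_2=Q^{1/2}(\beta)$. Let $W_{\min}$ and $W_{\max}$ be the smallest and largest weights. Zhang et al. take
$$\lambda=\frac{c}{W_{\min}}\sqrt{\frac{2a\log d}{N}},\qquad c>1,\ a>2. \tag{2.4}$$
Our upper bounds hold for any $\lambda>0$, and our counterexamples satisfy (2.4).

The norm in (2.2) is the one used in the proof of Zhang et al. (see their identity (6.5)), although their displayed definition omits $\Sigma_p^{-1/2}$. That factor is necessary. Multiplying covariates and errors by $\tau>1$, and $\Sigma_p$ by $\tau^2$, leaves $Q$ and $\hat\beta$ unchanged. Without the factor, the error would be multiplied by $\tau$ and its asserted bound divided by $\tau$. Our counterexamples have $p=1$ and $\Sigma_p=1$, where the two definitions agree.

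## 3 Theoretical results

Fix $c>1$. The score $\nabla Q^{1/2}(\beta)=-A'u/\sigma$ is defined when $\sigma>0$, and the event of interest is
$$\Omega=\left\{\sigma>0,\ \ \|A'u\|_\infty\le\sigma\lambda W_{\min}/c\right\}.$$
Let $\xi=\frac{cW_{\max}+W_{\min}}{W_{\min}(c-1)}$ and $\mathscr C(\xi,\mathcal S)=\{e:\|e_{\mathcal S^c}\|_1\le\xi\|e_{\mathcal S}\|_1\}$. The compatibility factor and the restricted eigenvalue are
$$\kappa(\xi,\mathcal S)=\inf_{0\ne e\in\mathscr C(\xi,\mathcal S)}\frac{s^{1/2}\|e\|_{2,N}}{\|e_{\mathcal S}\|_1},\qquad \mathrm{RE}(\xi,\mathcal S)=\inf_{0\ne e\in\mathscr C(\xi,\mathcal S)}\frac{\|e\|_{2,N}}{\|e\|_2}.$$
We abbreviate
$$\omega=\frac{W_{\min}}{W_{\max}},\qquad \rho=\frac{W_{\max}\lambda s^{1/2}}{\kappa(\xi,\mathcal S)},\qquad \gamma=\frac{(1+\omega)\rho}{c-1}.$$
For $\rho\le\zeta<1$, the constant in the published bound is
$$M=2\left(W_{\max}+\frac{W_{\min}}c\right)\frac{\lambda s^{1/2}}{(1-\zeta^2)\kappa(\xi,\mathcal S)}=\frac{2(1+\omega/c)\rho}{1-\zeta^2}=2\left(1-\frac1c\right)\frac{\rho+\gamma}{1-\zeta^2}. \tag{3.1}$$

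The hypotheses and the inequality (3.2) below are those of Theorem 1 of Zhang et al. (2017).

**Theorem 1.** *Let $c>1$, $\rho\le\zeta<1$ and $Q(\beta)\le K^2$ with $K>0$. On the event $\Omega$ we have $\hat e\in\mathscr C(\xi,\mathcal S)$. Moreover,*
$$\mathrm{RE}(\xi,\mathcal S)\|\hat\beta-\beta\|_2\le\|\hat\beta-\beta\|_{2,N}\le MK, \tag{3.2}$$
*unless*
$$\gamma>1\quad\text{and}\quad M<1. \tag{3.3}$$
*In the range (3.3), the inequalities (3.2) hold with $K$ in place of $MK$.*

The next theorem shows that no point can be removed from the exceptional range, and that the replacement bound is attained.

**Theorem 2.** *Let $c>1$, $0<\omega\le1$ and $0<\rho\le\zeta<1$ satisfy (3.3). There is an instance of (2.1)–(2.4) with these parameter values, with $p=1$, $q=3$, $\Sigma_p=1$ and $n^{-1}\sum_iX_{ij}^2=1$ for each $j$, such that $\Omega$ holds, $Q(\beta)=K^2=1$, $\hat\beta$ is unique, and*
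$$\|\hat\beta-\beta\|_{2,N}=K>MK.$$
*For this design and independent standard normal errors, there is positive probability that $\Omega$ holds, $Q(\beta)\le K^2$, and (3.2) fails.*

Zhang et al. keep $q$ fixed and use normal errors to bound $P(\Omega)$. In that setting their bound holds for all $c>1$ and $\zeta<1$, outside one further event of vanishing probability.

**Corollary 1.** *Let $c>1$ and let the $\epsilon_i$ be independent $N(0,\Sigma_p)$. The probability that $\Omega$ and the hypotheses of Theorem 1 hold while (3.2) fails is at most $c^2q/\{4(c-1)n\}$.*

**Remark 1.** The range (3.3) is empty when $c\ge(\sqrt{17}-1)/2=1.5615\ldots$ Indeed, (3.3) gives $\rho>(c-1)/2$, and with (3.1) it gives $1>M>2(1-1/c)/(1-\rho)$. Hence $2-2/c<1-\rho<(3-c)/2$, so $c^2+c<4$. The tuning $c\sqrt{2a}=8$ recommended by Zhang et al. is covered by taking $c=2$ and $a=8$.

**Remark 2.** For any $c>1$, (3.2) holds as soon as $\rho\le(c-1)/2$, because then $\gamma\le1$. Thus the published bound remains valid in every asymptotic regime in which $c$ is fixed and $M\to0$.

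**Remark 3.** The proof of Theorem 1 is deterministic and applies to any $A$ and $u$. The weights may depend on the data, and $\Sigma_p$ may be replaced by a positive definite estimate throughout the definitions.

## 4 Numerical example

This section gives an instance of Theorem 2 that can be checked by hand. Take $p=1$, $q=3$, $n=500$, $\Sigma_p=1$, unit weights, $c=1.1$ and $\lambda=0.11$. Then (2.4) holds with $a\approx2.28$. Let $m=\sqrt{0.99}$ and
$$A=\begin{bmatrix}-0.1&0.1&0.1\\ m&0.1m&0.1m\\ 0&0.99&-0.99\end{bmatrix},\qquad u=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad \beta=\begin{bmatrix}10\\0\\0\end{bmatrix},$$
where $A$ and $u$ are completed by zero rows. The columns of $A$ have unit length and $\|A'u\|_\infty=\lambda/c$, so $\Omega$ holds. We take $K=\sigma=1$.

Formula (A.4) below gives $\kappa(\xi,\mathcal S)\approx0.776$. With $\zeta=\rho\approx0.142$, the published bound is $MK\approx0.552$. However, the minimizer is $\hat\beta=(100,50,50)'/11$, as certified by the vector $z=(0.9,\,0.2/m,\,0,\cdots,0)'$ in (A.5). Its objective value is $2$, against $2.1$ at $\beta$. Since $A\hat e=u$, the prediction error is $1$.

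The example also locates the faulty step. Zhang et al. insert their upper bound (6.7) for $Q^{1/2}(\hat\beta)$ into their (6.6), where it multiplies a bracket that may be negative. Here their (6.6) reads $1\le1.14$, while the display obtained by the substitution reads $1\le0.30$.

## 5 Concluding remarks

We derived the cone condition and the oracle inequality from the single inequality (A.2), and determined the parameter values for which the published bound is valid. By the proof of Corollary 1, a failure requires overfitting: the fitted residual norm must fall below $(2/c-1)\sigma$. Outside the exceptional range we have kept the published constant $M$, and we do not claim that it is optimal there.

## Appendix

**Proof of Theorem 1.** Put
$$v=A\hat e,\qquad x=\|v\|_2,\qquad g=\lambda W_{\max}\|\hat e_{\mathcal S}\|_1,\qquad D=g-\lambda W_{\min}\|\hat e_{\mathcal S^c}\|_1 .$$
The triangle inequality gives $J(\beta)-J(\hat\beta)\le D$. On $\Omega$ the point $\beta$ is not a minimizer, since $|\partial_jQ^{1/2}(\beta)|<\lambda w_j=|\partial_jJ(\beta)|$ for $j\in\mathcal S$. Comparison of the objective at $\hat\beta$ and $\beta$, and Hölder's inequality, therefore give
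$$\|u-v\|_2<\sigma+D,\qquad u'v\le\frac\sigma c\lambda W_{\min}\|\hat e\|_1=\frac\sigma c\{(1+\omega)g-D\}. \tag{A.1}$$
As $\sigma-x\le\|u-v\|_2$, we have $x+D>0$. Squaring the first inequality and inserting the second yields
$$(x-D)(x+D)\le\frac{2\sigma}c\{(c-1)D+(1+\omega)g\}. \tag{A.2}$$

The term in braces is nonnegative: this is clear if $D\ge0$, and if $D<0$ the left side is positive. It equals $\lambda(c-1)W_{\min}(\xi\|\hat e_{\mathcal S}\|_1-\|\hat e_{\mathcal S^c}\|_1)$, so $\hat e\in\mathscr C(\xi,\mathcal S)$. The definitions of $\mathrm{RE}$ and $\kappa$ now give the first inequality of (3.2), and $D\le g\le\rho x$. Hence $x>0$ and $t=D/x\in(-1,\rho]$, and (A.2) gives
$$x\le2\sigma\left(1-\frac1c\right)\frac{t+\gamma}{1-t^2}. \tag{A.3}$$
At $t=\rho$ the right side is at most $MK$, by (3.1). Its derivative in $t$ has the sign of $1+2\gamma t+t^2$. So it increases on $[0,1)$, and on all of $(-1,1)$ if $\gamma\le1$. Thus $x\le MK$ whenever $D\ge0$ or $\gamma\le1$.

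In the remaining case $\gamma>1$ and $D<0$, so $J(\beta)<J(\hat\beta)$. By convexity, moving from $\hat\beta$ towards $\beta$ does not increase the penalty, and therefore cannot decrease the loss. So $\|u-\tau v\|_2^2$ is minimized over $\tau\in[0,1]$ at $\tau=1$, whence $x^2\le u'v\le\sigma x$. Thus $x\le K$, and $K\le MK$ unless (3.3) holds. Q.E.D. □

**Proof of Theorem 2.** Since $2\rho\le M<1$, the equation $\theta_0/(1+\theta_0)=\omega\rho/c$ defines a number $\theta_0\in(0,1)$. Since $1+\xi=c(1+\omega)/\{\omega(c-1)\}$, the condition $\gamma>1$ says that $\theta_0>1/\xi$. For $\theta\in(1/\xi,\theta_0)$ define $\mu,m,h>0$ by
$$\mu^2+m^2=1,\qquad \theta^2+\frac{\mu^2}{m^2}=\left\{\frac{\omega\rho(1+\theta)}c\right\}^2,\qquad h=m\sqrt{1-\theta^2}.$$
We will take $\theta$ close to $\theta_0$, noting that $\mu\to0$ as $\theta\uparrow\theta_0$. Let
$$A=\begin{bmatrix}-\mu&\mu&\mu\\ m&\theta m&\theta m\\ 0&h&-h\end{bmatrix},\quad u=\begin{bmatrix}1\\0\\0\end{bmatrix},\quad \beta=\begin{bmatrix}1/\mu\\0\\0\end{bmatrix},\quad w=\begin{bmatrix}1/\omega\\1\\1\end{bmatrix},\quad \lambda=c\mu .$$
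Complete $A$ and $u$ by zeros to $n>4(\log3)/\mu^2$ rows, and take $\sqrt nA$ as the design matrix and $\sqrt nu$ as the error vector. Then (2.4) holds with $a=n\mu^2/(2\log3)>2$. The columns of $A$ are linearly independent unit vectors. Also $\sigma=1$ and $\|A'u\|_\infty=\mu$, so $\Omega$ holds.

First, we compute the compatibility factor. Every nonzero vector in the cone is a multiple of some $e=(-1,e_2,e_3)'$. With $k=e_2+e_3$,
$$\|Ae\|_2^2=\mu^2(1+k)^2+m^2(1-\theta k)^2+h^2(e_2-e_3)^2 .$$
This is smallest when $e_2=e_3$ and $k=(\theta m^2-\mu^2)/(\mu^2+\theta^2m^2)$. For $\theta$ near $\theta_0$ we have $0<k<1/\theta<\xi$, so the minimizing vector is in the cone. Consequently
$$\kappa(\xi,\mathcal S)=\frac{\mu(1+\theta)}{\sqrt{\theta^2+\mu^2/m^2}}=\frac{\lambda W_{\max}}\rho, \tag{A.4}$$
and the instance has the prescribed value of $\rho$.

Second, we identify the minimizer. Let
$$b^*=\frac{(1,\ 1/2,\ 1/2)'}{\mu(1+\theta)},\qquad z=\frac c{1+\theta}\left(1-\frac\theta\omega,\ \ \frac\mu m\Big(1+\frac1\omega\Big),\ 0,\cdots,0\right)'.$$
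Direct multiplication gives $A(b^*-\beta)=u$ and $A'z=\lambda w$. As $\theta\uparrow\theta_0$, the vector $z$ tends to $(c-(1+\omega)\rho,0,\cdots,0)'$. The first entry of this limit lies in $(0,1)$, because $\rho<1/2$ and $\gamma>1$. So we may fix $\theta$ with $\|z\|_2<1$. The entries of $b^*$ are positive, so $J(b)-J(b^*)\ge\lambda w'(b-b^*)=z'A(b-b^*)$ for all $b$. The objective $F(b)=\|A(b-b^*)\|_2+J(b)$ therefore satisfies
$$F(b)-F(b^*)\ge(1-\|z\|_2)\,\|A(b-b^*)\|_2 . \tag{A.5}$$
Hence $b^*$ is the unique minimizer, and $\|\hat e\|_{2,N}=\|u\|_2=1>M$.

Finally, replacing $u$ by $\tilde u$ changes the objective by at most $\|\tilde u-u\|_2$ at every point. By (A.5), every new minimizer $\tilde b$ satisfies
$$\|A(\tilde b-b^*)\|_2\le\frac{2\|\tilde u-u\|_2}{1-\|z\|_2}.$$
So (3.2) with $K=1$ fails for all $\tilde u$ in an open ball around $u$. This ball meets the open set $\{\|\tilde u\|_2<1,\ \|A'\tilde u\|_\infty<\mu\|\tilde u\|_2\}$, which contains $(1-\delta,0,0,\delta,0,\cdots,0)'$ for every $\delta\in(0,1)$. On the intersection, $\Omega$ holds and $Q(\beta)\le1$. Being open and nonempty, the intersection has positive Gaussian probability. Q.E.D. □

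**Proof of Corollary 1.** Use the notation in the proof of Theorem 1, and suppose that $x>MK$. That proof shows that $D<0$. From (A.2), $g\le\rho x$ and $2(1+\omega)\rho/c\le M$, we get
$$x^2\le D\{D+2\sigma(1-1/c)\}+MKx .$$
The first term on the right must be positive, so $D<-2\sigma(1-1/c)$. Then (A.1) gives $\|u-v\|_2<(2/c-1)\sigma$.

Let $\Pi$ be the orthogonal projection onto the column space of $A$. Since $\|u-\Pi u\|_2\le\|u-v\|_2$,
$$\frac{\|\Pi u\|_2^2}{\sigma^2}>1-\left(\frac2c-1\right)^2=\frac{4(c-1)}{c^2}.$$
The vector $u/\sigma$ is uniform on the unit sphere, so the left side has mean $\mathrm{rank}(A)/N\le d/N=q/n$. Markov's inequality gives the stated bound. Q.E.D. □
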